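# Sharp Constants for the Certainty-Equivalence Method in Non-Stationary PAC RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ sampled transitions from every (state, action, time-step) triple of an unknown MDP, the certainty-equivalence method (CEM) returns an optimal policy of the empirical model. Assuming only that returns lie in $[0,V_{\max}]$, Kalyanakrishnan et al. (2025) prove that this policy is $\epsilon$-optimal with probability $1-\delta$ once $N\ge 2(V_{\max}/\epsilon)^2(|S|H\ln|A|+\ln(|S|/\delta))$.

We (1) reduce this requirement to $(V_{\max}/\epsilon)^2\,\Psi((H-1)\ln|A|,\ln(56|S|/\delta))$, for an explicit function $\Psi(x,\ell)\le x+\ell$, and give a version that scales with the variance of the return. We (2) find the exact worst-case error exponent of CEM for every $\epsilon$, and show that no non-adaptive algorithm has a better one. Finally, (3) we prove that for small $\epsilon$ and large $|S||A|$, no decision rule using the same samples can improve on our bound by more than a factor of $5/4$. The factor tends to $1$ when either argument of $\Psi$ dominates, and also when the variance is small relative to $V_{\max}^2$.

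## 1 Introduction

An agent with a simulator has a simple way to learn: estimate the transition probabilities by their observed frequencies, and plan as though the estimates were correct. This is the *certainty-equivalence* method. We consider it on non-stationary MDPs with states $S$, actions $A$ and finite horizon $H$. Following Kalyanakrishnan et al. (2025), we call the resulting algorithm CEM-NS.

How many samples $N$ of each triple does CEM-NS need, for tolerance $\epsilon$ and mistake probability $\delta$? Two incomparable answers are available. Li et al. (2024) show that $O(H^3\epsilon^{-2}\log(|S||A|H/\delta))$ suffice when each reward lies in $[0,1]$. Kalyanakrishnan et al. (2025) need only that the total reward lies in $[0,V_{\max}]$, and their main theorem gives

$$N=\left\lceil \frac{2V_{\max}^2}{\epsilon^2}\left(|S|H\ln|A|+\ln\frac{|S|}{\delta}\right)\right\rceil. \tag{1}$$

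The first bound multiplies $\log(1/\delta)$ by an extra $H$. The second pays for a union bound over all $|A|^{|S|H}$ policies. We remove both costs, and go on to identify the leading constants.

### 1.1 Contribution

Our results are expressed through the function

$$\Psi(x,\ell)=\begin{cases}\frac12(\sqrt x+\sqrt\ell)^2, & 0\le\ell\le x,\\ x+\ell, & \ell\ge x\ge0.\end{cases}$$

#### 1.1.1 Analytical framework

We bound, in one backward induction, a joint exponential moment of two errors: the over-estimation of the returned policy and the under-estimation of the optimal value. The errors are dependent, but obey the bound one would obtain if they were independent. Data-dependent action selection costs a factor of $|A|$ per time step, however many states there are.

#### 1.1.2 Upper bound for non-stationary MDPs

Theorem 3 shows that

$$N=\left\lceil \frac{V_{\max}^2}{\epsilon^2}\,\Psi\left((H-1)\ln|A|,\ \ln\frac{56|S|}{\delta}\right)\right\rceil \tag{2}$$

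suffices for all $\epsilon$ and $\delta$. If the variance of the return is at most $\sigma^2$, then $V_{\max}^2$ can be replaced by $4\sigma^2+\frac43\epsilon V_{\max}$.

For $|S|,|A|,H\ge2$, (2) never exceeds (1). With $V_{\max}=H$, its order never exceeds that of Li et al. (2024). It can beat both by a polynomial factor: for $|A|=2$ and $\ln|S|\le\ln(1/\delta)=H$, it improves on the better of the two by a factor of order $\min\{|S|,H\}$.

#### 1.1.3 Exact error exponent

Theorem 4 shows that the worst-case mistake probability of CEM-NS decays at the exponential rate $(1-\epsilon^2/V_{\max}^2)^N$. As $\delta\to0$, CEM-NS is optimal among non-adaptive algorithms, including the constant.

#### 1.1.4 Lower bound for finite-horizon MDPs

Theorem 5 applies to every rule that maps $N$ samples per triple to a policy, in the limit $\epsilon\to0$ followed by $|S||A|\to\infty$. It shows that (2) is within a factor of $5/4$ of the best possible, uniformly in $H$ and $\delta\le1/8$. The bound is asymptotically exact when either argument of $\Psi$ dominates. When $\sigma/V_{\max}\to0$, the variance version is asymptotically exact throughout, so both branches of $\Psi$ are needed.

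Sections 2 and 3 give the problem statement and the background. The results follow in Sections 4–6.

## 2 PAC RL: Problem Statement

### 2.1 Markov Decision Problems

An MDP $M=(S,A,T,R,H,\gamma)$ has finite sets $S$ and $A$, and time steps $0,\dots,H-1$. Action $a$ in state $s$ at time $t$ earns a known reward $R(s,a,t)$ and leads to state $y$ with unknown probability $T(s,a,t,y)$. Replacing $R(s,a,t)$ by $\gamma^tR(s,a,t)$ preserves values at time $0$ and keeps greedy actions greedy, so we take $\gamma=1$. We assume $|S|,|A|,H\ge2$.

A *path* from $(s,t)$ is a sequence of states and actions, running up to time $H-1$, whose transitions have positive probability. Its *return* $G$ is the sum of its rewards. As in Jiang and Agarwal (2018) and Kalyanakrishnan et al. (2025), we assume only that every path from time $0$ has return in $[0,V_{\max}]$. Individual rewards are unrestricted.

A policy $\pi$ assigns an action to each $(s,t)$, and $V^\pi(s,t)$ is its expected return from there. We fix a policy $\pi^\star$ that is optimal at every $(s,t)$, with value function $V^\star$.

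For $0<\sigma\le V_{\max}/2$, let $\mathcal M(\sigma)$ be the class of such MDPs in which the return of every policy, from every state at time $0$, has variance at most $\sigma^2$. The choice $\sigma=V_{\max}/2$ imposes no extra condition.

### 2.2 Learning Algorithms

A query $(s,a,t)$ to the generative model yields an independent draw from $T(s,a,t,\cdot)$. Fix $\epsilon\in(0,V_{\max})$ and $\delta\in(0,1)$. A policy $\pi$ is *$\epsilon$-optimal* if $V^\pi(s,0)\ge V^\star(s,0)-\epsilon$ for all $s$. An algorithm is *PAC* on a class if, on each member, its output is $\epsilon$-optimal with probability at least $1-\delta$.

An algorithm is *non-adaptive* if it fixes the number of queries to each triple before seeing any samples. It is *uniform* if these numbers all equal some $N$. In both cases the map from samples to policies is arbitrary and may be randomised.

## 3 Related Work

### 3.1 PAC RL with a Generative Model

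For stationary discounted MDPs, Azar et al. (2013) introduced the variance analysis underlying most later bounds, and Agarwal et al. (2020) extended its reach for CEM. Zurek and Chen (2026) recently settled the non-adaptive sample complexity of that setting up to a constant factor, as $\Theta(|S||A|(1-\gamma)^{-3}\epsilon^{-2}\log(|S||A|/\delta))$.

For non-stationary MDPs, the closest results are the two bounds quoted in Section 1. The total of $\tilde O(|S||A|H^4/\epsilon^2)$ samples from Li et al. (2024) has the right polynomial order; see Barua and Khodadadian (2026) for a lower bound with a generative model, and Domingues et al. (2021) for the on-line problem. Kalyanakrishnan et al. (2025) also give a lower bound of order $|S||A|H^3\epsilon^{-2}\log(1/\delta)$. None of these results determines a leading constant.

### 3.2 Exponential Moments and Error Exponents

Kalyanakrishnan et al. (2025) relate CEM to the trajectory trees of Kearns et al. (1999). Their argument shows that the empirical value of a *fixed* policy concentrates like an average of $N$ independent returns. Part (a) of our Lemma 2 is a form of that observation. Part (b), which handles the policy selected from the data, is the new step.

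The multiplicative Bellman equations we use are standard in risk-sensitive control (Howard and Matheson, 1972). The function $\Psi$ is a reparametrisation of the classical error exponent of orthogonal signals on a Gaussian channel (Gallager, 1968, Chapter 8). The two-event split in the proof of Theorem 3 and the estimate in Lemma 6 follow the classical treatment of that one-step problem.

## 4 Non-Stationary MDPs

### 4.1 Certainty-Equivalence: CEM-NS Algorithm

Let $\widehat T(s,a,t,\cdot)$ be the empirical distribution of the $N$ samples of $(s,a,t)$. Set $\widehat V(\cdot,H)=0$ and

$$\widehat V(s,t)=\max_{a\in A}\Big(R(s,a,t)+\sum_y\widehat T(s,a,t,y)\widehat V(y,t+1)\Big).$$

A policy is *greedy* if it attains this maximum at every $(s,t)$. CEM-NS returns any greedy policy.

To cover every tie-breaking rule, we analyse the worst greedy policy $\widehat\pi$, defined backwards in time. Among the greedy actions at $(s,t)$, it takes the first one that minimises $R(s,a,t)+\sum_yT(s,a,t,y)V^{\widehat\pi}(y,t+1)$. Backward induction immediately gives the following.

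**Proposition 1** (Worst greedy policy). *Every greedy policy $\pi$ satisfies $V^\pi\ge V^{\widehat\pi}$. Moreover, $\widehat\pi(\cdot,t)$ and $\widehat V(\cdot,t)$ depend only on the samples from time steps $t$ and later.*

### 4.2 Exponential Moments of the Return

Fix $\lambda,\mu\ge0$. For trajectories of the true MDP starting at $(s,t)$, define

$$Z^-(s,t)=\mathbb E_{\pi^\star}[e^{-\mu G}],\qquad Z^+(s,t)=\mathbb E_{\widehat\pi}[e^{\lambda G}].$$

The second expectation is taken with the data held fixed. Thus $Z^+$ is random, whereas $Z^-$ is not. For a distribution $p$ and a function $f$ on $S$, write $pf=\sum_yp(y)f(y)$. For $t<H-1$ and $a=\widehat\pi(s,t)$,

$$Z^+(s,t)=e^{\lambda R(s,a,t)}\;T(s,a,t,\cdot)Z^+(\cdot,t+1),$$

and $Z^-$ satisfies the analogous equation. We compare these moments with $\widehat V$ through

$$F^-_t(s)=\frac{e^{-N\mu\widehat V(s,t)}}{Z^-(s,t)^N},\qquad F^+_t(s)=\frac{e^{N\lambda\widehat V(s,t)}}{Z^+(s,t)^{N-1}}.$$

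The exponent $N-1$ is chosen so that the weights in the induction below are non-random. Let $\overline G(s,t)$ be the largest return of a path from $(s,t)$.

**Lemma 2** (Joint moment bound). *For all $s,s'\in S$ and $0\le t\le H-1$:*

*(a)* $\mathbb E[F_t^-(s)]\le1$;

*(b)* $\mathbb E[F_t^-(s)F_t^+(s')]\le|A|^{H-1-t}e^{\lambda\overline G(s',t)}$.

*Proof.* At $t=H-1$, both $\pi^\star$ and $\widehat\pi$ maximise the known reward. Hence $F^-_t(s)=1$ and $F^+_t(s')=e^{\lambda\overline G(s',t)}$.

Let $t<H-1$, and assume both claims at $t+1$. Let $\mathcal F$ denote the samples from time steps after $t$. The functions $f=\widehat V(\cdot,t+1)$ and $z^\pm=Z^\pm(\cdot,t+1)$ are determined by $\mathcal F$. Put

$$p=T(s,\pi^\star(s,t),t,\cdot),\qquad p_a=T(s',a,t,\cdot),$$

and let $\widehat p$ and $\widehat p_a$ be their empirical counterparts.

The value $\widehat V(s,t)$ is at least the empirical value of action $\pi^\star(s,t)$. The value $\widehat V(s',t)$ equals the empirical value of action $\widehat\pi(s',t)$. Therefore

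$$F_t^-(s)\le\xi:=\frac{e^{-N\mu\,\widehat pf}}{(pz^-)^N},\qquad F_t^+(s')\le\sum_{a\in A}\zeta_a,\quad\text{where }\zeta_a:=e^{\lambda R(s',a,t)}\frac{e^{N\lambda\,\widehat p_af}}{(p_az^+)^{N-1}}.$$

Define the non-random distribution $q(y)=p(y)z^-(y)/(pz^-)$. By independence of the $N$ samples and Jensen's inequality,

$$\mathbb E[\xi\mid\mathcal F]=\Big(\sum_yq(y)\frac{e^{-\mu f(y)}}{z^-(y)}\Big)^N\le\sum_yq(y)F^-_{t+1}(y). \tag{3}$$

Taking expectations proves (a). Next, Jensen's inequality with weights $p_a(y)z^+(y)/(p_az^+)$ gives

$$\mathbb E[\zeta_a\mid\mathcal F]=e^{\lambda R(s',a,t)}(p_az^+)\Big(\frac{p_ae^{\lambda f}}{p_az^+}\Big)^N\le e^{\lambda R(s',a,t)}\sum_{y'}p_a(y')F^+_{t+1}(y'). \tag{4}$$

We claim that

$$\mathbb E[\xi\zeta_a\mid\mathcal F]\le\mathbb E[\xi\mid\mathcal F]\;\mathbb E[\zeta_a\mid\mathcal F]. \tag{5}$$

If $(s',a)\ne(s,\pi^\star(s,t))$, the two variables use different samples at time $t$ and are conditionally independent. Otherwise, given $\mathcal F$, both are functions of the single number $\widehat pf$. The first is non-increasing and the second is non-decreasing, so their conditional covariance is at most $0$.

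Combining (3)–(5),

$$\mathbb E[F_t^-(s)F_t^+(s')]\le\sum_{a\in A}e^{\lambda R(s',a,t)}\sum_{y,y'}q(y)p_a(y')\,\mathbb E[F_{t+1}^-(y)F_{t+1}^+(y')].$$

Whenever $p_a(y')>0$, we have $R(s',a,t)+\overline G(y',t+1)\le\overline G(s',t)$. By the induction hypothesis, each of the $|A|$ terms is therefore at most $|A|^{H-2-t}e^{\lambda\overline G(s',t)}$. This proves (b). ∎

At time $0$, we have $Z^+\ge1$ and $\overline G\le V_{\max}$. Taking $s'=s$ in (b) gives

$$\mathbb E\left[\frac{e^{N(\lambda-\mu)\widehat V(s,0)}}{\big(Z^-(s,0)Z^+(s,0)\big)^N}\right]\le|A|^{H-1}e^{\lambda V_{\max}}. \tag{6}$$

### 4.3 Sample Complexity

The function $\Psi$ is continuous, homogeneous of degree one, and lies between $(x+\ell)/2$ and $x+\ell$. With each $(x,\ell)$ we associate the pair

$$(u,v)=\begin{cases}(\sqrt{2x},\sqrt{2\ell}),&\ell\le x,\\(\sqrt{x+\ell},\sqrt{x+\ell}),&\ell\ge x.\end{cases}$$

In both cases,

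$$u\ge v,\qquad u^2\ge2x,\qquad u+v=2\sqrt{\Psi(x,\ell)},\qquad u^2+v^2=2(x+\ell). \tag{7}$$

**Theorem 3** (Sample complexity of CEM-NS). *Let $\nu=\min\{V_{\max}^2/4,\ \sigma^2+\epsilon V_{\max}/3\}$. For every $\epsilon\in(0,V_{\max})$ and $\delta\in(0,1)$, CEM-NS is PAC on $\mathcal M(\sigma)$, under any tie-breaking rule, provided*

$$N\ge\frac{4\nu}{\epsilon^2}\,\Psi\left((H-1)\ln|A|,\ \ln\frac{56|S|}{\delta}\right).$$

*In particular, (2) suffices with no assumption on the variance.*

*Proof.* Consider the return $G$ of any policy from any state at time $0$. By the moment forms of Hoeffding's and Bernstein's inequalities (Boucheron et al., 2013, Chapter 2), $\ln\mathbb E e^{\beta(G-\mathbb EG)}$ is at most $\beta^2V_{\max}^2/8$ for all $\beta$. It is also at most $\frac{\beta^2\sigma^2/2}{1-|\beta|V_{\max}/3}$ when $|\beta|V_{\max}<3$. Whichever term attains the minimum in $\nu$, it follows that

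$$\ln\mathbb Ee^{\beta(G-\mathbb EG)}\le\nu\beta^2/2\quad\text{for }|\beta|\le\epsilon/\nu,\qquad\text{and}\qquad\epsilon V_{\max}/\nu\le4. \tag{8}$$

Let $x=(H-1)\ln|A|$ and $\ell=\ln(56|S|/\delta)$, with associated pair $(u,v)$. Set

$$\epsilon_1=u\sqrt{\nu/N},\qquad\epsilon_2=v\sqrt{\nu/N},\qquad\lambda=\epsilon_1/\nu,\qquad\mu=\epsilon_2/\nu.$$

By (7) and the condition on $N$, we have $\epsilon_1+\epsilon_2\le\epsilon$. Hence $\mu\le\lambda\le\epsilon/\nu$.

Fix $s\in S$ and define

$$X=\widehat V(s,0)-V^{\widehat\pi}(s,0),\qquad Y=V^\star(s,0)-\widehat V(s,0).$$

The loss of $\widehat\pi$ at $s$ is $X+Y$. Bounding $Z^\pm(s,0)$ by (8), we obtain from (6) and Lemma 2(a) that

$$\mathbb Ee^{N(\lambda X+\mu Y)}\le e^{4+x+(u^2+v^2)/2},\qquad\mathbb Ee^{N\mu Y}\le e^{v^2/2}.$$

Since $N\lambda\epsilon_1=u^2$ and $N\mu\epsilon_2=v^2$, Markov's inequality and (7) give

$$\mathbb P\{\lambda X+\mu Y\ge\lambda\epsilon_1+\mu\epsilon_2\}\le e^{4-\ell},\qquad\mathbb P\{Y>\epsilon_2\}\le e^{-v^2/2}. \tag{9}$$

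Now suppose $X+Y\ge\epsilon$. The identity

$$\lambda(X-\epsilon_1)+\mu(Y-\epsilon_2)=\lambda(X+Y-\epsilon_1-\epsilon_2)+(\lambda-\mu)(\epsilon_2-Y)$$

shows that the first event in (9) occurs unless both $\lambda>\mu$ and $Y>\epsilon_2$. If $\lambda>\mu$, then $\ell<x$, and so $v^2/2=\ell$. In every case,

$$\mathbb P\{X+Y\ge\epsilon\}\le(e^4+1)e^{-\ell}\le\delta/|S|.$$

A union bound over $s$, together with Proposition 1, completes the proof. ∎

With $V_{\max}\le H$, the total number of samples is

$$O\left(\frac{|S||A|H^3}{\epsilon^2}\left(H\log|A|+\log\frac{|S|}{\delta}\right)\right).$$

The only union bound over states is the one in the last line of the proof. For a guarantee at a single starting state, $N$ does not depend on $|S|$.

## 5 The Small-$\delta$ Regime

For fixed $\epsilon$, the quadratic bound (8) is slightly wasteful. Using (6) directly gives the exact exponent. In this section we make no assumption on the variance.

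**Theorem 4** (Exact error exponent). *Let $\eta=\epsilon/V_{\max}$. The probability that CEM-NS fails to return an $\epsilon$-optimal policy is at most*

$$\frac{1+\eta}{1-\eta}\,|S||A|^{H-1}(1-\eta^2)^N. \tag{10}$$

*Let $\tau^\star(\delta)$ be the least total number of samples used by a non-adaptive PAC algorithm. With the other parameters fixed,*

$$\lim_{\delta\to0}\frac{\tau^\star(\delta)}{\ln(1/\delta)}=\frac{|S||A|(H-1)}{-\ln(1-\eta^2)},$$

*and CEM-NS attains this limit.*

*Proof of the upper bound.* Scale the rewards so that $V_{\max}=1$, and take $\lambda=\mu=\ln\frac{1+\eta}{1-\eta}$. Fix $s$, and write $\alpha=V^\star(s,0)$ and $\beta=V^{\widehat\pi}(s,0)$. Convexity of the exponential on $[0,1]$, followed by the AM–GM inequality, gives

$$\begin{aligned}Z^-(s,0)Z^+(s,0)&\le e^{-\lambda}\big(\alpha+(1-\alpha)e^\lambda\big)\big(1-\beta+\beta e^\lambda\big)\\&\le e^{-\lambda}\left(\frac{1+(\alpha-\beta)+(1-(\alpha-\beta))e^\lambda}{2}\right)^2.\end{aligned}$$

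The last expression decreases in $\alpha-\beta\in[0,1]$, and equals $1-\eta^2$ when $\alpha-\beta=\eta$. Markov's inequality applied to (6), and a union bound over $s$, yield (10).

CEM-NS never uses the samples from time $H-1$. It therefore needs $|S||A|(H-1)N$ samples, which gives the upper bound on the limit. ∎

The matching lower bound is proved in Appendix A.

## 6 Sample-Complexity Lower Bound for Finite-Horizon MDPs

We now let the size of the MDP grow. Let $N^\star(\epsilon)$ be the least $N$ for which some uniform algorithm is PAC on $\mathcal M(\sigma)$. Define

$$\underline\kappa=\liminf_{\epsilon\to0}\frac{\epsilon^2N^\star(\epsilon)}{4\sigma^2},\qquad\overline\kappa=\limsup_{\epsilon\to0}\frac{\epsilon^2N^\star(\epsilon)}{4\sigma^2},$$

and

$$\Psi_-(x,\ell)=\begin{cases}\frac12\big(\sqrt x+\sqrt{\ell/2}\big)^2,&\ell\le2x/9,\\ \frac23x+\ell,&\ell\ge2x/9.\end{cases}$$

**Theorem 5** (Optimality of the constants). *Let $x=(H-1)\ln|A|$, $\ell=\ln(|S|/\delta)$ and $\rho=\sigma^2/V_{\max}^2$. As $|S||A|\to\infty$, uniformly over $H\ge2$, $\delta\in(0,1/8]$ and $\rho\in(0,1/4]$,*

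$$(1-o(1))\max\big\{(1-\rho)^2\Psi(x,\ell),\ \Psi_-(x,\ell)\big\}\le\underline\kappa\le\overline\kappa\le(1+o(1))\Psi(x,\ell).$$

*The upper bound is achieved by CEM-NS. Moreover, $\Psi_-\ge\frac45\Psi$ everywhere, and $\Psi_-/\Psi\to1$ as $\ell/x\to0$ or $\ell/x\to\infty$.*

With no assumption on the variance ($\sigma=V_{\max}/2$), the optimal $N$ is thus asymptotic to

$$\frac{V_{\max}^2}{2\epsilon^2}(H-1)\ln|A|\quad\text{when }\ell\ll x,\qquad\qquad\frac{V_{\max}^2}{\epsilon^2}\ln\frac{|S|}{\delta}\quad\text{when }\ell\gg x.$$

As $\rho\to0$, it is asymptotic to $4\sigma^2\epsilon^{-2}\Psi(x,\ell)$ for every ratio $\ell/x$.

Appendix B contains the proof. The hard MDPs consist of independent two-state chains, with one slightly better action hidden at each decision point. We use two kinds of chain. The first fails rarely, so that its trajectory stays in one state; this is in the spirit of the construction of Azar et al. (2013). The second has the largest possible variance and spreads it over time in prescribed proportions. It is a discrete analogue of the Azéma martingale whose absolute value at time $t$ is $\sqrt t$ (Émery, 1989).

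## 7 Conclusion

A joint moment bound replaces the $|A|^{|S|H}$ policies in the earlier analysis of CEM-NS by $|A|^{H-1}$ action sequences. It is accurate enough to give the exact error exponent and, in the regimes described above, the exact leading constant.

The results have three limitations. (1) When the variance is comparable to $V_{\max}^2$ and $\ell$ is comparable to $x$, a gap of at most $5/4$ remains. (2) Theorem 5 sends $\epsilon$ to $0$ first, and does not cover bounded $|S||A|$. (3) Our lower bounds concern non-adaptive sampling (uniform sampling in Theorem 5). They do not extend to adaptive algorithms, which can do better even in bandits (Even-Dar et al., 2006).

## Appendix A: Proof of the Lower Bound in Theorem 4

Take $V_{\max}=1$ and fix distinct states $s_+$ and $s_-$. Let the reward be $1$ in state $s_+$ at time $H-1$, and $0$ otherwise. Given these rewards, a non-adaptive algorithm fixes an allocation of $\tau$ samples. Some pair $(s,t)$ with $t\le H-2$ receives at most $\tau/(|S|(H-1))$ of them. Its two least-sampled actions $a_1,a_2$ together receive

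$$n\le\frac{2\tau}{|S||A|(H-1)}$$

samples.

Fix $\eta'\in(\eta,1)$. We define two MDPs, $M_+$ and $M_-$, in which every transition is a self-loop except at $(s,t)$. There, in $M_\pm$, action $a_1$ leads to $s_+$ with probability $(1\pm\eta')/2$, and $a_2$ does so with probability $(1\mp\eta')/2$. All other outcomes at $(s,t)$ lead to $s_-$. An $\epsilon$-optimal policy must take $a_1$ at $(s,t)$ in $M_+$, and $a_2$ in $M_-$.

Code each of the $n$ informative samples as $+1$ if it is the outcome more likely under $M_+$, and as $-1$ otherwise. Let $W$ be the sum of these signs, and let $\lambda'=\ln\frac{1+\eta'}{1-\eta'}$. The likelihood of a sign sequence under $M_\pm$ is

$$2^{-n}(1-\eta'^2)^{n/2}e^{\pm\lambda'W/2}.$$

The two mistake probabilities sum to at least the sum, over all sequences, of the smaller likelihood. Taking expectations over uniformly random signs, for which $\mathbb E|W|\le\sqrt n$, Jensen's inequality gives

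$$2\delta\ge(1-\eta'^2)^{n/2}\,\mathbb Ee^{-\lambda'|W|/2}\ge(1-\eta'^2)^{n/2}e^{-\lambda'\sqrt n/2}.$$

Hence $\liminf_{\delta\to0}n/\ln(1/\delta)\ge2/(-\ln(1-\eta'^2))$. Letting $\eta'\downarrow\eta$ completes the proof. ∎

## Appendix B: Proof of Theorem 5

Throughout, $h=H-1$ and $\ell_0=\ln(|S|/(13\delta))$. Note that $\ell_0>0$.

### B.1 Family of MDPs

A *base chain* is a Markov chain on $\{0,1\}$ that starts in state $1$. At time $t<h$, it moves from $y$ to $1$ with probability $p_t(y)$. At time $h$, it pays $W\in(0,V_{\max}]$ in state $1$ and nothing in state $0$. There are no other rewards.

Let $d_t(y)$ be the probability of being in $y$ at time $t$. Let $D_t$ be the value of state $1$ minus that of state $0$ at time $t$. Our chains have $D_t>0$ for $t\ge1$. A *cell* is a pair $c=(t,y)$ with $t<h$, $d_t(y)>0$ and $p_c:=p_t(y)\in(0,1)$. Its *weight* is

$$\omega_c=d_t(y)\,D_{t+1}\sqrt{p_c(1-p_c)}.$$

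Given numbers $z_c\ge0$ and a large $N$, we build an MDP from $m=\lfloor|S|/2\rfloor\ge|S|/3$ disjoint copies of the chain. A leftover state is absorbing and earns nothing. All actions follow the base chain, with one exception for each copy $i$ and cell $c$: a *special* action $\theta_{i,c}$ moves to state $1$ with probability

$$p_c+z_c\sqrt{p_c(1-p_c)/N}.$$

The value of a policy from state $1$ of a copy is a polynomial in the transition probabilities it uses. At the base chain, the derivative with respect to $p_t(y)$ is $d_t(y)D_{t+1}$. Comparing with the policy that takes every special action, we see that a policy $\pi$ loses at least

$$\frac1{\sqrt N}\sum_c\omega_cz_c\,\mathbf 1\{\pi\text{ misses }\theta_{i,c}\}-O(1/N) \tag{11}$$

in copy $i$. The error term is uniform over the finitely many choices of $\pi$ and $\theta$.

### B.2 Identifying a Special Action

For independent standard normal variables $Z_0,Z_1,\dots$, an integer $K\ge2$ and real $z$, define

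$$e_K(z)=\mathbb P\Big\{Z_0+z<\max_{1\le j<K}Z_j\Big\}.$$

**Lemma 6** (Gaussian error probability). *For each $\alpha\in(0,1/2)$ there is $b>0$ such that, for all $K\ge2$ and $k\ge0$,*

$$e_K\Big(2\sqrt{\Psi(\ln K,k)}-b\Big)>(1-\alpha)e^{-k}.$$

*Proof.* Let $\phi$ be the standard normal density, and put $L=\ln(2/\alpha)$. Choose $y_0\ge2$ such that $\phi(y-1)\ge2Le^{-y^2/2}$ for all $y\ge y_0$. Choose $b_0\ge2$ such that $\mathbb P\{Z_1>y_0-b_0\}\ge1-\alpha/2$. We claim that for all $n\ge1$ and $y\ge0$,

$$\mathbb P\Big\{\max_{1\le j\le n}Z_j>y-b_0\Big\}\ge(1-\alpha/2)\min\{1,\ 2ne^{-y^2/2}\}. \tag{12}$$

For $y\le y_0$, this follows from the choice of $b_0$. For $y>y_0$,

$$\mathbb P\{Z_1>y-b_0\}\ge\mathbb P\{y-2<Z_1<y-1\}\ge\phi(y-1).$$

So the left side of (12) is at least $1-e^{-Lw}$, where $w=2ne^{-y^2/2}$. By concavity and monotonicity, this is at least $(1-e^{-L})\min\{1,w\}$, which proves (12).

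Let $(u,v)$ be the pair associated with $(\ln K,k)$, and set $b=2b_0$. The event defining $e_K(u+v-b)$ occurs if $-Z_0>v-b_0$ and $\max_{1\le j<K}Z_j>u-b_0$. Apply (12) with $n=1$ and with $n=K-1$. Since $2(K-1)\ge K$, and $Ke^{-u^2/2}\le1$ by (7), we obtain

$$e_K(u+v-b)\ge(1-\alpha/2)^2\,Ke^{-(u^2+v^2)/2}=(1-\alpha/2)^2e^{-k}.\qquad∎$$

Fix $\alpha$ and the corresponding $b$ until the end of Section B.4.

**Lemma 7** (Lower bound from a base chain). *Assign costs $k_c\ge0$ to the cells of a base chain, with $\sum_ck_c\le\ell_0$, and set*

$$z_c=\max\Big\{0,\ 2\sqrt{\Psi(\ln|A|,k_c)}-b\Big\}.$$

*If the resulting MDPs belong to $\mathcal M(\sigma)$ for all large $N$, then*

$$2\sigma\sqrt{\underline\kappa}\ge(1-2\alpha)\sum_c\omega_cz_c.$$

*Proof.* Ignore cells with $z_c=0$. Fix a positive $\Gamma$ strictly below the right side, and take $N=\lceil\Gamma^2/\epsilon^2\rceil$. We show that for small $\epsilon$, no uniform algorithm with $N$ samples per triple is PAC. Since samples can be discarded, the same then holds for fewer samples, and the lemma follows.

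Draw the special actions independently and uniformly. They remain independent given the data and the algorithm's randomness. Thus the misses in (11) are conditionally independent. Each has conditional probability at least $\beta_{i,c}$, defined as one minus the largest posterior probability of an action in that cell.

The variables $\beta_{i,c}$ are functions of independent blocks of data. The probability of an increasing event is monotone and multilinear in the means of independent Bernoulli variables. Hence the misses stochastically dominate independent Bernoulli variables with means $\mathbb E\beta_{i,c}$.

An action with the largest posterior probability is one with the most observed transitions to state $1$. Therefore $\mathbb E\beta_{i,c}$ is at least the probability that some other action has a strictly larger count than the special one. By the central limit theorem, this probability tends to $e_{|A|}(z_c)$. By Lemma 6, for large $N$,

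$$\mathbb E\beta_{i,c}\ge(1-\alpha)e^{-k_c}.$$

The misses consequently dominate products $B'_{i,c}B''_{i,c}$, where all factors are independent Bernoulli variables, with means $e^{-k_c}$ and $1-\alpha$ respectively. Fix a copy $i$. All its $B'_{i,c}$ equal $1$ with probability at least $e^{-\ell_0}$. By Markov's inequality,

$$\sum_c\omega_cz_cB''_{i,c}\ge(1-2\alpha)\sum_c\omega_cz_c$$

with probability at least $1/2$.

The copies are independent. So the probability that the sum in (11) is at least $(1-2\alpha)\sum_c\omega_cz_c$ for some copy is at least

$$1-\big(1-\tfrac12e^{-\ell_0}\big)^m\ge\tfrac12\min\{1,\tfrac m2e^{-\ell_0}\}\ge\tfrac12\min\{1,\tfrac{13}6\delta\}>\delta.$$

Since $\epsilon\sqrt N\to\Gamma$, the loss in that copy exceeds $\epsilon$ once $\epsilon$ is small. The mistake probability thus exceeds $\delta$ on average over $\theta$, and hence for some $\theta$. ∎

### B.3 Two Base Chains

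**A chain that rarely fails.** Take $W=V_{\max}$, $q=\rho/h$, $p_t(1)=1-q$ and $p_t(0)=0$. Under any policy, a trajectory from state $1$ ends in state $0$ with probability at most $\rho$. Its return therefore has variance at most $\sigma^2$. From state $0$, the return is constant.

There are $h$ cells, each of weight

$$V_{\max}\sqrt q\,(1-q)^{h-1/2}\ge(1-\rho)\sigma/\sqrt h.$$

Give each the cost $\ell_0/h$. Lemma 7 and the homogeneity of $\Psi$ yield

$$\sqrt{\underline\kappa}\ge(1-2\alpha)\Big((1-\rho)\sqrt{\Psi(x,\ell_0)}-\tfrac b2\sqrt h\Big). \tag{13}$$

**A chain of maximal variance.** Take $W=2\sigma$, so that every return has variance at most $\sigma^2$. Let

$$r=\min\{x/9,\ \ell_0/2\},\qquad k_t=r/h\ \ (1\le t<h),\qquad k_0=\ell_0-2(h-1)r/h.$$

Note that $k_0\ge r/h$. Define

$$\psi_t=\Psi(\ln|A|,k_t)>0,\qquad\Sigma_t=\sum_{j<t}\psi_j.$$

At time $t$, the chain switches state with probability

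$$q_t=\tfrac12\Big(1-\sqrt{\Sigma_t/\Sigma_{t+1}}\Big).$$

In particular, $q_0=1/2$. There is one cell at time $0$ and two at each later time. Giving cost $k_t$ to each cell at time $t$ makes the total cost $\ell_0$.

Since $D_t=(1-2q_t)D_{t+1}$ and $D_h=2\sigma$, we have $D_t=2\sigma\sqrt{\Sigma_t/\Sigma_h}$. The cells at time $t$ therefore have total weight

$$D_{t+1}\sqrt{q_t(1-q_t)}=\tfrac12\sqrt{D_{t+1}^2-D_t^2}=\sigma\sqrt{\psi_t/\Sigma_h}.$$

By the Cauchy–Schwarz inequality, all the weights sum to at most $\sigma\sqrt h$. Hence

$$\sum_c\omega_cz_c\ge2\sigma\sqrt{\Sigma_h}-b\sigma\sqrt h.$$

On both branches, the derivative of $\Psi$ in its second argument is at least $1$. Using this and homogeneity,

$$\Sigma_h\ge h\,\Psi(\ln|A|,r/h)+k_0-r/h\ge\Psi(x,r)+\ell_0-2r=\Psi_-(x,\ell_0).$$

Lemma 7 now gives

$$\sqrt{\underline\kappa}\ge(1-2\alpha)\Big(\sqrt{\Psi_-(x,\ell_0)}-\tfrac b2\sqrt h\Big). \tag{14}$$

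### B.4 Trading States for Actions

The terms $b\sqrt h$ in (13) and (14) need not be negligible when $|A|$ is bounded. In that case we simulate a larger action set. Let $j\le h$ be a positive integer with $|A|^{j-1}\le|S|/2$, and put

$$|S'|=\lfloor|S|/|A|^{j-1}\rfloor,\qquad A'=A^j,\qquad h'=\lfloor h/j\rfloor.$$

Take any of the above instances with parameters $(S',A',h')$. We embed it in an MDP whose states are pairs, consisting of an element of $S'$ and a register in $A^{j-1}$.

Time is divided into $h'$ blocks of $j$ steps. In each of the first $j-1$ steps of a block, the chosen action is written into the corresponding position of the register. In the last step, the register and the chosen action form an element of $A'$. The smaller instance makes one transition under this action, and the register is reset to a fixed word. Spare states and spare time steps have self-loops. The payoff at time $h$ is that of the smaller instance, and is zero on spare states.

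From each non-spare starting state, every policy acts as a policy of the smaller instance, and every policy of the smaller instance arises in this way. So the embedded MDP belongs to $\mathcal M(\sigma)$ and has the same optimal values. The triples at which it makes a transition of the smaller instance correspond one-to-one to that instance's triples. All its other transitions are known. A PAC algorithm for the embedded MDPs thus gives one for the smaller instances, with the same $N$.

It follows that (13) and (14) also hold with $(x,\ell_0,h)$ replaced by

$$x'=jh'\ln|A|,\qquad\ell'=\ln\frac{|S'|}{13\delta},\qquad h'.$$

### B.5 Completing the Proof

Consider any sequence of parameters with $|S||A|\to\infty$. Then $x+\ell\to\infty$. After passing to a subsequence, one of the following cases holds.

1. Either $|A|\to\infty$ or $h$ is bounded. Take $j=1$.
2. $|A|$ is bounded, and both $|S|$ and $h$ tend to infinity. Take $j\to\infty$ slowly enough that $j=o(h)$ and $|A|^j\le|S|$.

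In both cases, each of $x-x'$, $\ell-\ell'$ and $h'$ is $o(x+\ell)$. The functions $\Psi$ and $\Psi_-$ are continuous, homogeneous of degree one, and at least $(x+\ell)/4$. Therefore

$$\Psi(x',\ell')\sim\Psi(x,\ell),\qquad\Psi_-(x',\ell')\sim\Psi_-(x,\ell),$$

and the terms $b\sqrt{h'}$ are negligible. Since $\alpha$ was arbitrary, (13) and (14) give the claimed lower bound.

For the upper bound, $\nu\to\sigma^2$ as $\epsilon\to0$. Theorem 3 thus gives

$$\overline\kappa\le\Psi(x,\ell+\ln56)=(1+o(1))\Psi(x,\ell).$$

It remains to compare $\Psi$ with $\Psi_-$.

- For $\ell\ge x$, the ratio $\Psi/\Psi_-=(x+\ell)/(\frac23x+\ell)$ is at most $6/5$, and tends to $1$ as $\ell/x\to\infty$.
- For $2x/9\le\ell\le x$, the Cauchy–Schwarz inequality gives $(\sqrt x+\sqrt\ell)^2\le\frac52(\frac23x+\ell)$. The ratio is therefore at most $5/4$.
- For $\ell\le2x/9$, the ratio is $\big((\sqrt x+\sqrt\ell)/(\sqrt x+\sqrt{\ell/2})\big)^2$. It tends to $1$ as $\ell/x\to0$ and increases with $\ell$. It is thus at most its value at $\ell=2x/9$, which the previous case bounds by $5/4$. ∎
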